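# Optimal Dynamic Regret for Every Curvature Sequence in Online Least-Squares and Exp-concave Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive least squares and the online Newton method follow a changing environment by forgetting old data. Yuan showed that a constant forgetting factor gives dynamic regret $\max\{O(\log T),O(\sqrt{TV})\}$ against comparison sequences of path length $V$. Later work found the optimal worst-case rate up to logarithms. We determine the optimal regret for each individual sequence of curvature matrices. It is governed by a quantity $\Gamma(V)$ defined through a Kalman covariance recursion.

One algorithm, knowing neither $V$ nor the future curvature, has regret at most $600(1+V+\Gamma(V))$ in normalized units, on every compact convex set and in every dimension. Conversely, on every least-squares design over the ball, every learner can be forced to have regret $\Gamma(V)/600$, even if it knows the design and $V$ in advance. The first algorithm takes exponential time. A second one solves polynomially many convex programs and loses a factor $O(\log^{3/2}T)$. The order of the data matters: permuting one design changes the optimal regret from $\Theta(T^{2/3})$ to $\Theta(T^{5/9})$.

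## 1 Introduction

In round $t$ of online convex optimization, a learner chooses $\theta_t$ in a convex set $\mathcal S\subset\mathbb R^n$. A convex loss $f_t$ is then revealed, and the learner pays $f_t(\theta_t)$. Static regret compares the total payment with that of one fixed point. In a changing environment, the more informative measure is *dynamic regret*,

$$\mathcal R_d=\sum_{t=1}^T\big(f_t(\theta_t)-f_t(z_t)\big),\qquad z_t\in\mathcal S,\qquad \sum_{t=2}^T\|z_t-z_{t-1}\|\le V .$$

For convex losses, gradient descent gives $O(\sqrt T(1+V))$ [3], and the optimal order is $\sqrt{T(1+V)}$ [4].

Curvature permits smaller regret. Theorem 3.1 of Yuan's thesis [1], based on work with Lamperski [2], adds a forgetting factor to the online Newton method [5]. After tuning, it gives $\max\{O(\log T),O(\sqrt{TV})\}$ for exp-concave, strongly convex and least-squares losses. Baby and Wang [6, 7] lowered the path term to $\tilde O(T^{1/3}V^{2/3})$. General domains and better dimension factors were obtained in [8, 9, 10], including dimension-free bounds under strong convexity. For exp-concave losses, the best bound we know is that of Li et al. [11]:

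$$O\Big(n\log^2T+\min\big\{(nTV^2)^{1/3}\log^{4/3}T,\ \sqrt{T(1+V)}\big\}\Big).\tag{1}$$

They match it up to logarithms when $T\gtrsim n^2$, and leave open how the geometry of the losses can reduce the effective dimension. Their lower bound uses specially constructed data, so it does not say what is possible on a given stream.

Adaptive filtering suggests where to look. A Kalman filter forgets by adding a multiple of the identity to its covariance. This update was analyzed for adversarial regression in [12]. The reduction in [13] gives effective-dimension bounds in terms of a Hilbert norm of the comparison sequence. For static regret, minimax regression on a fixed design was studied in [14]. Path length is not a Hilbert norm, however, and the learner must also discover when the movement occurs.

Our results are as follows.

1. We define a complexity $\Gamma(V)$ of the observed curvature sequence, and give an algorithm with regret $O(1+V+\Gamma(V))$ for all $V$ simultaneously (Theorem 1). The constant is absolute. All three cases of [1, Theorem 3.1] are covered.
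2. We bound $\Gamma$ explicitly. When the curvature lies in a slowly moving subspace, the dimension of that subspace replaces $n$ in the path term, even if the data as a whole have full rank. The bound (1) follows as a special case, with fewer logarithms (Corollaries 1 and 2).
3. We attain the same guarantee up to $O(\log^{3/2}T)$ with polynomially many convex programs (Theorem 2).
4. We prove a lower bound $\Omega(\Gamma(V))$ for **every** curvature sequence (Theorem 3). No bound that ignores the order of the data, such as one based on dimension or spectrum, has this property (Corollary 3).

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, and $|A|$ for the determinant. For $A\succeq0$, let $\|x\|_A^2=x^\top Ax$. An interval $\mathcal I=[t_0,t_1]$ is a set of consecutive rounds.

## 2 Problem Formulation

### 2.1 Assumptions

The set $\mathcal S$ is compact and convex, and $\|x\|\le D$ on $\mathcal S$. After playing $\theta_t$, the learner observes $\nabla_t=\nabla f_t(\theta_t)$ and a *curvature matrix* $H_t$. For a known $\rho>0$ and all $z\in\mathcal S$, these satisfy

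$$f_t(z)\ge f_t(\theta_t)+\nabla_t^\top(z-\theta_t)+\tfrac12\|z-\theta_t\|_{H_t}^2,\qquad \rho\nabla_t\nabla_t^\top\preceq H_t\preceq\frac{I}{25\rho D^2}.\tag{2}$$

The losses may depend on the learner's actions. With gradients bounded by $G$, condition (2) includes the three cases of [1].

1. If $f_t$ is $\alpha$-exp-concave, take $\rho=\frac12\min\{\alpha,\frac1{8GD}\}$ and $H_t=\rho\nabla_t\nabla_t^\top$. The first inequality in (2) is then Lemma 3 of [5]. Only one gradient per round is needed.
2. If $f_t$ is $\ell$-strongly convex, take $H_t=\ell I$ and $\rho=\min\{\frac{\ell}{G^2},\frac1{25\ell D^2}\}$.
3. If $f_t$ is $\alpha$-exp-concave and $u$-smooth, and the first inequality in (2) holds with $H_t=\nabla^2f_t(\theta_t)$, take $\rho=\min\{\alpha,\frac1{25uD^2}\}$. This includes least squares.

Replacing $f_t(\theta)$ by $\rho f_t(D\theta)$ multiplies regret by $\rho$, multiplies $H_t$ by $\rho D^2$, and divides $V$ by $D$. **From now on we take $\rho=D=1$.**

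Put $\tau_t=\sum_{s\le t}\|H_s\|$ and $\tau=\tau_T$. The *mass* of an interval is $\tau_{\mathcal I}=\sum_{t\in\mathcal I}\|H_t\|$.

### 2.2 From Forgetting Factors to a Complexity Measure

A forgetting factor multiplies the inverse Newton matrix by a constant. We instead add $q_tI$ to it. Given $\mathcal I=[t_0,t_1]$, $c\ge0$ and $q_t\ge0$, set $C_{t_0-1}=cI$ and

$$C_t^-=C_{t-1}+q_tI,\qquad C_t=\big((C_t^-)^{-1}+H_t\big)^{-1},\qquad h_t=\big\|H_t^{1/2}C_tH_t^{1/2}\big\|\le1 .\tag{3}$$

If $C_t^-=0$, we set $C_t=0$. This is the Kalman recursion for the Gaussian model

$$\zeta_{t_0-1}\sim\mathcal N(0,cI),\qquad \zeta_t=\zeta_{t-1}+\mathcal N(0,q_tI),\qquad o_t=H_t^{1/2}\zeta_t+\mathcal N(0,I),\tag{4}$$

with independent noises. Thus $C_t$ is the covariance of $\zeta_t$ given $o_{t_0},\dots,o_t$. We use (4) only to obtain matrix identities.

Define

$$F_{\mathcal I}(c,Q)=\max\Big\{\sum_{t\in\mathcal I}h_t:\ q_t\ge0,\ \sum_{t\in\mathcal I}q_t\le Q\Big\}.$$

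For $w\in[0,1]$, the function $\mu\mapsto F_{\mathcal I}(1/\mu,w^2/\mu)$ is continuous, bounded and nonincreasing. Let $\Gamma_{\mathcal I}(w)$ be its unique fixed point, or $0$ if $\tau_{\mathcal I}=0$. For $\mu>0$,

$$F_{\mathcal I}(1/\mu,w^2/\mu)\le\mu\iff\mu\ge\Gamma_{\mathcal I}(w).\tag{5}$$

Given $V$, let $w=\min\{V,1\}$ and $L=\max\{1,\lceil V\rceil\}$. Then $V\le Lw\le2V$ and $L\le1+V$. Our complexity measure is

$$\Gamma(V)=\max_{\mathcal P}\sum_{\mathcal I\in\mathcal P}\Gamma_{\mathcal I}(w),$$

where $\mathcal P$ ranges over partitions of $[1,T]$ into at most $L$ intervals. It is nondecreasing in $V$. We abbreviate $E=L+\Gamma(V)$.

Every sequence of path length at most $V$ can be cut greedily into at most $L$ runs of path length at most $w$. For $V\le1$, one run suffices. For $V>1$, each run except the last has length greater than one when the following jump is included.

**Lemma 1.**

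(a) *The matrices $C_t$ are nondecreasing in $c$ and $q$, and $F_{\mathcal I}(\gamma c,\gamma Q)\le\gamma F_{\mathcal I}(c,Q)$ for $\gamma\ge1$.*

(b) *$\Gamma(V)\le\sqrt{2L\tau}$.*

(c) *$\log(1+\tau)\le2E$ and $(Lw)^2\tau\le10E^3$. In particular, $\Gamma(V)\ge L$ whenever $\tau\ge80L$.*

(d) *$\Gamma(1/T)\le1+3\Gamma(0)$.*

The proof is in the appendix. Part (c) will show that, on every curvature sequence, finding the right times to forget costs only $O(E)$.

## 3 Online Newton Algorithm with Scheduled Forgetting

### 3.1 Meta-algorithm

We combine experts on a common quadratic surrogate, as in [15], and allow late starting times, as in [16]. Let

$$g_t(x)=\nabla_t^\top(x-\theta_t)+\tfrac12\|x-\theta_t\|_{H_t}^2 .$$

For $x\in\mathcal S$ and any vector $y$, condition (2) gives

$$|\nabla g_t(x)^\top y|\le(1+\|x-\theta_t\|_{H_t})\|y\|_{H_t}\le\tfrac75\|y\|_{H_t}.$$

Therefore

$$\nabla g_t(x)\nabla g_t(x)^\top\preceq2H_t,\tag{6}$$

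and $e^{-g_t/2}$ is concave on $\mathcal S$.

> **Algorithm 1: Meta-algorithm.** Expert $i$ has a starting round $s_i$ and a prior weight $\pi_i>0$, with $\sum_i\pi_i\le1$ and $\min_i s_i=1$. It proposes $x_t^i\in\mathcal S$ for $t\ge s_i$. In round $t$:
>
> 1. Play the weighted average $\theta_t$ of the available proposals, with weights proportional to $\pi_i\exp\big(-\frac12\sum_{s=s_i}^{t-1}g_s(x_s^i)\big)$.
> 2. Observe $\nabla_t$ and $H_t$, and send $g_t$ to the experts.

**Lemma 2.** *For every expert $i$ and every $t_1\ge s_i$,*

$$\sum_{t=s_i}^{t_1}\big(f_t(\theta_t)-f_t(z_t)\big)\le2\log\frac1{\pi_i}+\sum_{t=s_i}^{t_1}\big(g_t(x_t^i)-g_t(z_t)\big).$$

*Proof.* Let an expert keep weight $\pi_i$ until it starts. Since $g_t(\theta_t)=0$ and $e^{-g_t/2}$ is concave, the total unnormalized weight never increases. Each weight is thus at most one, which gives $-\sum_{t=s_i}^{t_1}g_t(x_t^i)\le2\log(1/\pi_i)$. Finally, $f_t(\theta_t)-f_t(z_t)\le-g_t(z_t)$ by (2). ∎

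### 3.2 The Experts and the Regret Bound

The experts measure time by accumulated curvature. The *tick* of round $t$ is $\lfloor\tau_{t-1}\rfloor$. It is known before the round, and no tick is skipped. A *schedule* consists of:

- integers $J,b\ge0$;
- a partition of the ticks $\{0,\dots,2^J-1\}$ into *cells*, obtained by repeated halving;
- for each cell, a label $\mathrm{restart}(\mu)$ or $\mathrm{continue}(k)$, with integers $\mu\ge1$ and $k\ge0$. The first cell is a restart.

The *size* of a cell is its number of ticks. Encode the integers in unary, the halving tree with one bit per node (as in [18]), and each label type with one bit. For $K$ cells, this prefix code has length

$$\mathrm{len}=J+b+1+4K+(\text{sum of the label integers}).$$

By Kraft's inequality, the weights $2^{-\mathrm{len}}$ sum to at most one.

Each expert adds a small gradient-descent correction $r_t$ to a Newton iterate $m_t$. Gradient steps play a related role at fine scales in the chaining algorithm of [19].

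> **Algorithm 2: Newton step with a forgetting schedule.** Put $\omega=2^{-b}$. In a round $t$ whose cell has size $N$:
>
> 1. If $t$ is not the first round of its cell, set $C_t^-=C_{t-1}$. Otherwise set $\hat r=0$ and read the label.
>    - For $\mathrm{restart}(\mu)$, set $\hat m=0$ and $C_t^-=I/\mu$.
>    - For $\mathrm{continue}(k)$, set $C_t^-=C_{t-1}+k\omega^2\mu^{-2}I$, with $\mu$ from the latest restart.
> 2. Let $(m_t,r_t)$ minimize $\|m-\hat m\|^2_{(C_t^-)^{-1}}+N\|r-\hat r\|^2$ subject to $m+r\in\mathcal S$ and $\|r\|\le2/\sqrt N$. Propose $x_t=m_t+r_t$.
> 3. With $d_t=\nabla g_t(x_t)$, set $C_t=((C_t^-)^{-1}+H_t)^{-1}$, $\hat m=m_t-2C_td_t$ and $\hat r=r_t-2d_t/N$.
>
> After the last cell, propose a fixed point of $\mathcal S$.

**Theorem 1.** *Run Algorithm 1 on the copies of Algorithm 2 for all schedules with $\mathrm{len}\le400T$, each starting in round $1$ with prior $2^{-\mathrm{len}}$. For every loss sequence satisfying (2), every $V\ge0$, and every comparison sequence of path length at most $V$,*

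$$\mathcal R_d\le600\big(L+\Gamma(V)\big).$$

We draw two consequences before giving the proof.

**Corollary 1.** *Suppose $H_t\preceq\beta_tW_t$, where $\beta_t\ge0$, $W_t\succeq0$, $\operatorname{Tr}W_t\le\kappa$ and $\sum_{t\ge2}\|W_t-W_{t-1}\|_*\le B$. Put $\beta=\sum_t\beta_t$. Then*

$$\Gamma(V)\le1+2\log\Big|I+\sum_tH_t\Big|+2\Big(V^2\beta\,(\kappa+B/L)\Big)^{1/3}.$$

The proof is in the appendix. The matrices $W_t$ may be chosen in hindsight. For example, let $W_t$ be the projection onto a $\kappa$-dimensional subspace containing the range of $H_t$. If $B=O(\kappa L)$, the path term is $O((\kappa TV^2)^{1/3})$, however many directions the subspace visits.

**Corollary 2.** *Fix the constants $D,G,\alpha,\ell,u$ and let $T\ge2$. In all three cases,*

$$\mathcal R_d=O\Big(n\log T+\min\big\{(nTV^2)^{1/3},\sqrt{T(1+V)}\big\}\Big).$$

*In the strongly convex case, $n$ can be replaced by $1$.*

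*Proof.* We may assume $V\le2T$, so the term $L$ is absorbed. Apply Lemma 1(b), and Corollary 1 with $W_t=I$ and $\beta_t=\|H_t\|$. When every $H_t$ is a multiple of $I$, recursion (3) gives the same $h_t$ as in dimension one. ∎

**Proof of Theorem 1.** By monotonicity we may assume $V\le2T$. Lemma 2 holds for all experts on the realized data, so we may choose a schedule in hindsight.

*Step 1: the cells.* Let $J\ge0$ be least with $2^J>\tau$. Lemma 1(c) gives $J\le1+\log_2(1+\tau)\le4E$.

We use the adaptive partition of Birman and Solomjak [17]. For a cell of size $N$, let $p$ be the path length of $z$ within its rounds. Starting from one cell, halve every cell with $N>1$ and $Np^2>1$.

At most $\min\{2^{J-j},V2^{j/2}\}$ cells of size $2^j$ are halved. The two expressions cross at the value $(V^22^J)^{1/3}$. Summing the geometric series on both sides of the crossing bounds the number of halvings by $6(V^22^J)^{1/3}$. If $J=0$, then $K=1$. Otherwise $2^J\le2\tau$. In both cases, Lemma 1(c) gives

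$$K\le1+6\cdot20^{1/3}E\le18E .$$

If $K=1$, take $b=0$, as $\omega$ is then never used. Otherwise $2^JV^2>1$, so there is $b\le J$ with $\omega\in(w/2,w]$.

*Step 2: the labels.* Cells containing no rounds come last. Label them $\mathrm{continue}(0)$. For any other cell, let its *anchor* $\bar z$ be the value of $z_t$ in its first round. The anchors have path length at most $V$. Cut them into at most $L$ runs of path length at most $w$. This divides the rounds into intervals, which we call *segments*.

For a segment $\mathcal I$ with $K_{\mathcal I}$ cells, put $\mu=\mu_{\mathcal I}=\lceil\Gamma_{\mathcal I}(w)\rceil+K_{\mathcal I}$, and label its first cell $\mathrm{restart}(\mu)$. If the anchor of a later cell is at distance $\delta$ from the preceding anchor, label that cell $\mathrm{continue}(k)$ with $k=\lceil\mu\delta/\omega\rceil$. The cell then adds variance $q=k\omega^2/\mu^2$. Summing within the segment, with $0/0=0$,

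$$\sum k\le2\mu+K_{\mathcal I}\le3\mu,\qquad\sum q\le\frac{3w^2}{\mu},\qquad\sum\frac{\delta^2}{q}\le\frac\mu\omega\sum\delta\le2\mu.\tag{7}$$

On this segment, the expert's matrices follow (3) with $c=1/\mu$. Lemma 1(a) and (5) therefore give

$$\sum_{t\in\mathcal I}h_t\le F_{\mathcal I}(1/\mu,3w^2/\mu)\le3\mu.\tag{8}$$

Moreover, $\sum_{\mathcal I}\mu_{\mathcal I}\le E+K\le19E$. Hence

$$\mathrm{len}\le4E+4E+1+72E+76E\le157E .$$

Lemma 1(b), $L\le2T$ and $\tau\le T/25$ imply $E\le2.4T$. The schedule is therefore in the pool.

*Step 3: one round.* In a cell of size $N$, put $e_t=z_t-\bar z$. Then $\|e_t\|\le2/\sqrt N$. This follows from the halving rule if $N>1$, and from $\|z_t\|\le1$ if $N=1$. Thus $(\bar z,e_t)$ is feasible in step 2 of Algorithm 2. Let $\hat m,\hat r$ be the values computed at the end of round $t$, and define

$$\Phi_t^-=\tfrac14\|m_t-\bar z\|^2_{(C_t^-)^{-1}}+\tfrac N4\|r_t-e_t\|^2,\qquad \Phi_t=\tfrac14\|\hat m-\bar z\|^2_{C_t^{-1}}+\tfrac N4\|\hat r-e_t\|^2 .$$

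Expanding the squares gives

$$d_t^\top(x_t-z_t)=\Phi_t^--\Phi_t+\tfrac14\|m_t-\bar z\|_{H_t}^2+d_t^\top C_td_t+\|d_t\|^2/N .$$

By (6), $d_t^\top C_td_t\le2h_t$ and $\|d_t\|^2\le2\|H_t\|$. Since $m_t-\bar z=(x_t-z_t)-(r_t-e_t)$ and $\|r_t-e_t\|\le4/\sqrt N$,

$$\tfrac14\|m_t-\bar z\|_{H_t}^2\le\tfrac12\|x_t-z_t\|_{H_t}^2+8\|H_t\|/N .$$

The surrogate is quadratic, so

$$g_t(x_t)-g_t(z_t)=d_t^\top(x_t-z_t)-\tfrac12\|x_t-z_t\|^2_{H_t}.\tag{9}$$

Together these give

$$g_t(x_t)-g_t(z_t)\le\Phi_t^--\Phi_t+2h_t+10\|H_t\|/N.\tag{10}$$

*Step 4: between rounds.* The projection in Algorithm 2 does not increase the distance to the feasible pair $(\bar z,e_t)$. There are three cases.

- At a restart, $e_t=0$ and $\Phi_t^-\le\mu/4$.
- In the first round of a continuing cell, $e_t=0$ and $\Phi_t^-\le\Phi_{t-1}+\delta^2/(4q)$. Here we use $\|x+y\|^2_{(C+qI)^{-1}}\le\|x\|_{C^{-1}}^2+\|y\|^2/q$, which follows from $\|x\|^2_{C^{-1}}=\max_a(2a^\top x-a^\top Ca)$.
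- Inside a cell, the stored correction satisfies $\|\hat r\|\le3/\sqrt N$, because $\|d_{t-1}\|\le1/2$. Hence
$$\Phi_t^--\Phi_{t-1}\le\tfrac N4\big(\|\hat r-e_t\|^2-\|\hat r-e_{t-1}\|^2\big)\le\tfrac52\sqrt N\,\|z_t-z_{t-1}\| .$$

The third case contributes at most $5/2$ for each cell with $N>1$, and at most $5V/2$ over all cells with $N=1$. A cell has mass at most $N+1/25$, so the last term of (10) contributes at most $10.4$ per cell. Summing (10) and using (7) and (8),

$$\sum_t\big(g_t(x_t)-g_t(z_t)\big)\le\sum_{\mathcal I}\Big(\frac14+\frac12+6\Big)\mu_{\mathcal I}+13K+\frac52V\le370E .$$

Lemma 2 adds at most $2(\log2)\cdot157E\le218E$. ∎

## 4 Learning the Forgetting Schedule by Convex Programming

Theorem 1 uses exponentially many experts. We now let each expert learn its own variances $q_s$.

An expert is indexed by a starting round $t_0$ and two powers of two, $\mu\in[1,2T]$ and $\omega\in[\frac1{2T},1]$. Set

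$$\Theta=\log(1+2T),\qquad\lambda=\frac{4\mu^2}{\omega^2},\qquad\eta=\frac1{4\sqrt{\lambda\Theta}},\qquad\epsilon=\frac\omega T .$$

The expert represents a trajectory by its increments $\xi=(\xi_s)_{s=t_0}^T$, where $\xi_s\in\mathbb R^n$. Its position in round $t$ is $Z_t\xi=\sum_{s=t_0}^t\xi_s$. Let

$$\mathcal X=\{\xi:Z_t\xi\in\mathcal S\text{ for all }t\ge t_0\},\qquad M_t=\sum_{s=t_0}^tZ_s^\top H_sZ_s,\qquad \Sigma_q=\operatorname{diag}(q_sI).$$

For $y\in\mathbb R^n$, define $\chi(y)=\eta^{-1}\int_0^{\|y\|}\log(1+x/\epsilon)\,dx$.

The regularizer $\chi$ and the norm penalty in step 3 below follow Jacobsen and Cutkosky [20]. Step 2 is an implicit online version of the multiplicative updates used in optimal experimental design [21].

> **Algorithm 3: Newton step with learned forgetting.** Start with $m_{t_0}=(x_0,0,\dots,0)$ for some $x_0\in\mathcal S$, with $r_{t_0}=0$, and with $q^{t_0-1}_s=\frac{\omega^2}{\mu T}+\frac1\mu\mathbf 1\{s=t_0\}$. For $t\ge t_0$:
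>
> 1. Propose $x_t=Z_t(m_t+r_t)$. On receiving $g_t$, put $d_t=\nabla g_t(x_t)$, $\phi_t=Z_t^\top d_t$ and $v_t(q)=\phi_t^\top(M_t+\Sigma_q^{-1})^{-1}\phi_t$.
> 2. Compute
> $$q^t=\arg\max_{q>0}\Big\{v_t(q)-\lambda\sum_s\Big(q_s\log\frac{q_s}{q_s^{t-1}}-q_s\Big)\Big\}.$$
> Put $a_t=(M_t+\Sigma_{q^t}^{-1})^{-1}\phi_t$ and $\psi_t=\Sigma_{q^t}^{-1}a_t$.
> 3. Let $\mathcal B_t$ be the Bregman divergence of $\frac12\|m\|^2_{\Sigma_{q^t}^{-1}}+\frac12\|m+r\|_{M_t}^2+\sum_s\chi(r_s)$. Let $(m_{t+1},r_{t+1})$ minimize
> $$\phi_t^\top(m+r)+\eta\sum_s\|\psi_{t,s}\|^2\|r_s\|+\mathcal B_t\big((m,r),(m_t,r_t)\big)$$
> subject to $m+r\in\mathcal X$.

We have the variational formula

$$v_t(q)=\min_a\big\{\|a\|_{M_t}^2+\|\phi_t-M_ta\|^2_{\Sigma_q}\big\},$$

with the minimum attained at $a=(M_t+\Sigma_q^{-1})^{-1}\phi_t$. So $v_t$ is concave and nondecreasing in $q$. Steps 2 and 3 are therefore convex programs in at most $2nT$ variables. As is usual for projection steps, we assume they are solved exactly.

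**Theorem 2.** *Let $T\ge2$. Run Algorithm 1 with a uniform prior on the $O(T\log^2T)$ copies of Algorithm 3. For every loss sequence satisfying (2), every $V\ge0$, and every comparison sequence of path length at most $V$,*

$$\mathcal R_d=O\big((L+\Gamma(V))\log^{3/2}T\big),$$

*with an absolute constant.*

The following lemma shows that the learned variances stay within their budget, and that every block of $\psi_t$ is small in total.

**Lemma 3.** *Let $\mathcal I=[t_0,t_1]$, $\mu\ge\Gamma_{\mathcal I}(w)$ and $\omega\le w$. Then*

$$U:=\sum_{t\in\mathcal I}v_t(q^t)\le4\mu,\qquad\sum_{t\in\mathcal I}\|\psi_{t,s}\|^2\le\lambda\Theta\quad\text{for every }s .$$

*Proof.* In model (4) with $c=0$, the posterior covariance of the increments is $(M_t+\Sigma_q^{-1})^{-1}$. Hence $v_t(q)=d_t^\top C_td_t\le2h_t$, where $C_t$ and $h_t$ are computed from $q$. Since $v_t$ is bounded and nondecreasing, the maximum in step 2 is attained.

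Differentiation gives $\partial v_t/\partial q_s=\|\psi_{t,s}\|^2$ at $q^t$. The optimality condition and the variational formula then give

$$\|\psi_{t,s}\|^2=\lambda\log\frac{q_s^t}{q_s^{t-1}},\qquad v_t(q^t)=\|a_t\|_{M_t}^2+\sum_sq_s^t\|\psi_{t,s}\|^2.\tag{11}$$

In particular $q^t\ge q^{t-1}$, and

$$\sum_s(q_s^t-q_s^{t-1})\le\sum_sq_s^t\log\frac{q_s^t}{q_s^{t-1}}\le\frac{v_t(q^t)}\lambda .$$

So the total increase of the variances during $\mathcal I$ is at most $U/\lambda$. Regard the extra $1/\mu$ in the first block as the initial variance $c$. By Lemma 1(a) and (5),

$$U\le\sum_{t\in\mathcal I}v_t(q^{t_1})\le2F_{\mathcal I}\Big(\frac1\mu,\ \frac{\omega^2}\mu\Big(1+\frac U{4\mu}\Big)\Big)\le2\mu+\frac U2 .$$

Thus $U\le4\mu$, and the total increase is at most $\omega^2/\mu$. It follows that $q_s^{t_1}/q_s^{t_0-1}\le1+T$. The first identity in (11) now telescopes to the second claim. ∎

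**Proof of Theorem 2.** By Lemma 1(d), we may assume $V\ge1/T$. Cut the comparison sequence into at most $L$ runs of path length at most $w$. For a run on $\mathcal I=[t_0,t_1]$, choose the expert that starts at $t_0$, has $\omega\in(w/2,w]$, and has $\mu$ equal to the least power of two that is at least $\max\{1,\Gamma_{\mathcal I}(w)\}$. This expert exists because $\Gamma_{\mathcal I}(w)\le T$.

Let $m^*=(z_{t_0},0,\dots,0)$. Let $r_s^*=z_s-z_{s-1}$ for $t_0<s\le t_1$, and $r_s^*=0$ otherwise. Then $m^*+r^*\in\mathcal X$ and $\sum_s\|r_s^*\|\le2\omega$. Write $X^*=(m^*,r^*)$, $X_t=(m_t,r_t)$, $\xi^*=m^*+r^*$ and $\xi^t=m_t+r_t$.

The optimality condition in step 3 and the three-point identity for Bregman divergences give

$$\phi_t^\top(\xi^{t+1}-\xi^*)\le\mathcal B_t(X^*,X_t)-\mathcal B_t(X^*,X_{t+1})-\mathcal B_t(X_{t+1},X_t)+\eta\sum_s\|\psi_{t,s}\|^2\big(\|r_s^*\|-\|r_{t+1,s}\|\big).\tag{12}$$

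To bound the step from $\xi^t$ to $\xi^{t+1}$, note that $\nabla^2\chi(y)\succeq I/(\eta(\|y\|+\epsilon))$. With $\delta=\|y-y'\|$ and $R=\|y'\|+\epsilon$, the divergence of $\chi$ therefore satisfies

$$\mathcal B_\chi(y',y)\ge\frac{\delta^2}{2\eta(R+\delta)}\ge\min\Big\{\frac\delta{4\eta},\frac{\delta^2}{4\eta R}\Big\}.$$

Consequently $p\delta-\mathcal B_\chi(y',y)\le\eta p^2R$ for $0\le p\le1/(4\eta)$. By Lemma 3, this applies to $p=\|\psi_{t,s}\|$.

Since $\phi_t=M_ta_t+\psi_t$,

$$\phi_t^\top(\xi^t-\xi^{t+1})=a_t^\top M_t(\xi^t-\xi^{t+1})+\psi_t^\top(m_t-m_{t+1})+\psi_t^\top(r_t-r_{t+1}).$$

Apply Young's inequality to the first two terms, and the preceding bound to each block of the third. Using (11),

$$\phi_t^\top(\xi^t-\xi^{t+1})\le\mathcal B_t(X_{t+1},X_t)+\tfrac12v_t(q^t)+\eta\sum_s\|\psi_{t,s}\|^2\big(\|r_{t+1,s}\|+\epsilon\big).\tag{13}$$

Because $q^t\ge q^{t-1}$, we also have

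$$\mathcal B_t(X^*,X_t)\le\mathcal B_{t-1}(X^*,X_t)+\tfrac12\|x_t-z_t\|_{H_t}^2,$$

where $M_{t_0-1}=0$. Add (12) and (13), and use (9) with $\phi_t^\top(\xi^t-\xi^*)=d_t^\top(x_t-z_t)$. This yields

$$g_t(x_t)-g_t(z_t)\le\mathcal B_{t-1}(X^*,X_t)-\mathcal B_t(X^*,X_{t+1})+\tfrac12v_t(q^t)+\eta\sum_s\|\psi_{t,s}\|^2\big(\|r_s^*\|+\epsilon\big).$$

The initial divergence is at most $2\mu+\sum_s\chi(r_s^*)\le2\mu+2\omega\Theta/\eta$. Summing over $\mathcal I$ and applying Lemma 3,

$$\sum_{t\in\mathcal I}\big(g_t(x_t)-g_t(z_t)\big)\le4\mu+\frac{2\omega\Theta}\eta+3\omega\eta\lambda\Theta\le22\mu\Theta^{3/2}.$$

Lemma 2 adds $O(\log T)$ for each run. Since $\mu\le1+2\Gamma_{\mathcal I}(w)$, summing over the runs finishes the proof. ∎

## 5 A Lower Bound

A *design* is any sequence of matrices $A_1,\dots,A_T$ with $n$ columns and $\|A_t\|\le1/5$. Let $\mathcal S$ be the unit ball, and let

$$f_t(\theta)=\tfrac12\|A_t\theta-y_t\|^2,\qquad\|y_t\|\le4/5 .$$

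The residuals have norm at most one, so (2) holds with $\rho=D=1$ and $H_t=A_t^\top A_t$. Every sequence with $0\preceq H_t\preceq I/25$ arises in this way.

Let $\mathcal R^\star(A_{1:T},V)$ be the minimax expected dynamic regret for a learner who knows the whole design and $V$ in advance. This learner may randomize, and may predict an arbitrary vector in place of $A_t\theta_t$.

**Theorem 3.** *For every design and every $V\ge0$,*

$$\frac{\Gamma(V)}{600}\le\mathcal R^\star(A_{1:T},V)\le600\big(L+\Gamma(V)\big).$$

By Lemma 1(c), the two sides agree up to an absolute constant whenever $\tau\ge80L$. On every such design, the algorithm of Theorem 1 is within a constant factor of the best strategy tailored to that design and that $V$.

**Corollary 3.** *Let $T=n^3$ and $V=n$. Consider designs in which each coordinate row $\mathbf e_i^\top/5$ occurs $n^2$ times. As $n\to\infty$:*

- *if the rows occur cyclically, then $\mathcal R^\star=\Theta(T^{2/3})$;*
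- *if equal rows are consecutive, then $\mathcal R^\star=\Theta(T^{5/9})$.*

*Proof.* For the cyclic order, cut time into $n$ intervals of length $n^2$. On each, take $\mu=n/10$, $c=1/\mu$ and $q=0$ in (3). Then $h_t\ge1/(25\mu+n)=2/(7n)$, so $\sum h_t>\mu$. By (5), $\Gamma(V)\ge n^2/10$. Lemma 1(b) gives $\Gamma(V)=O(n^2)$.

For the sorted order, apply Corollary 1 with $W_t=25H_t$, $\beta_t=1/25$, $\kappa=1$ and $B=2n$. It gives $\Gamma(V)=O(n^{5/3})$. Lemma 1(c) gives the matching lower bound.

In both cases $L=n$ is negligible, so Theorem 3 applies. ∎

Any valid regret bound that is unchanged by permuting the $H_t$ must therefore be $\Omega(T^{2/3})$ on the sorted design. This includes (1) and every bound based on the spectrum of $\sum_tH_t$. Theorem 1 gives $O(T^{5/9})$ there, without being told the order.

**Proof of Theorem 3.** The upper bound is Theorem 1. For the lower bound, the labels will be random perturbations of the current ridge prediction. This adapts the adversaries used for static quadratic games in [22, 23].

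Take a partition attaining $\Gamma(V)$. On an interval with $\Gamma_{\mathcal I}(w)=0$, use zero labels and the zero comparator. On any other interval $\mathcal I=[t_0,t_1]$, put $\mu=\Gamma_{\mathcal I}(w)$. Choose $q$ with $\sum q_s\le w^2/\mu$ such that (3), with $c=1/\mu$, gives $\sum_{t\in\mathcal I}h_t=\mu$.

For $\xi=(\xi_0,(\xi_s)_{s\in\mathcal I})$, define

$$Y_t\xi=\xi_0+\sum_{s=t_0}^t\sqrt{\mu q_s}\,\xi_s,\qquad\mathcal L_t(\xi)=\frac\mu2\|\xi\|^2+\frac12\sum_{s=t_0}^t\|A_sY_s\xi-y_s\|^2 .$$

Let $\xi^t$ minimize $\mathcal L_t$, so that $\xi^{t_0-1}=0$. Let $P_t\succeq\mu I$ be the Hessian of $\mathcal L_t$. Under the prior $\xi\sim\mathcal N(0,I/\mu)$, the process $Y_t\xi$ is the state in (4). Hence $Y_tP_t^{-1}Y_t^\top=C_t$. Let $\nu_t$ be a unit eigenvector of $A_tC_tA_t^\top$ for its largest eigenvalue, which is $h_t$.

Put $\sigma=1/15$, and draw independent uniform signs $\varepsilon_t$. The labels are

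$$y_t=A_tY_t\xi^{t-1}+\sigma_t\varepsilon_t\nu_t,\qquad\sigma_t=\sigma\,\mathbf 1\{\|\xi^{t-1}\|<2\sigma\}.$$

They do not depend on the learner. Completing the square gives

$$\xi^t-\xi^{t-1}=\sigma_t\varepsilon_tP_t^{-1}Y_t^\top A_t^\top\nu_t,\qquad\min\mathcal L_t-\min\mathcal L_{t-1}=\tfrac12\sigma_t^2(1-h_t).\tag{14}$$

Thus $\xi^t$ is a martingale, frozen once its norm reaches $2\sigma$. Its increments satisfy $\|\xi^t-\xi^{t-1}\|^2\le\sigma^2h_t/\mu\le\sigma^2$. It follows that $\|\xi^t\|\le3\sigma=1/5$ always, and that $\mathbb E\|\xi^{t_1}\|^2\le\sigma^2$. By Markov's inequality, the martingale freezes with probability at most $1/4$. Hence $\mathbb E\sigma_t^2\ge\frac34\sigma^2$ for every $t\in\mathcal I$.

Use the comparator $z_t=Y_t\xi^{t_1}$ on $\mathcal I$. Since $\|Y_t\|\le\sqrt2$, we have $\|z_t\|\le\sqrt2/5$ and $\|y_t\|\le\sqrt2/25+1/15<4/5$. By Cauchy–Schwarz, the path length within $\mathcal I$ is at most $w/5$. Including the jumps between intervals, the total path length is at most

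$$\frac{Lw+2\sqrt2(L-1)}5\le\frac{2+2\sqrt2}{5}\,V\le V .$$

The sign $\varepsilon_t$ is independent of the past and of the learner's prediction. The learner's conditional expected loss is therefore at least $\sigma_t^2/2$. The comparator's loss on $\mathcal I$ is at most $\min\mathcal L_{t_1}$. By (14), the expected regret on $\mathcal I$ is at least

$$\frac12\sum_{t\in\mathcal I}h_t\,\mathbb E\sigma_t^2\ge\frac38\sigma^2\mu=\frac\mu{600}.$$

Summing over the intervals proves the claim. ∎

## 6 Conclusion

We replaced the constant forgetting factor of the discounted online Newton method by additive forgetting that adapts to the data. The resulting bound is optimal for each curvature sequence, up to an absolute constant and an additive $O(1+V)$. The additive term is absorbed once the total curvature is at least $80(1+V)$.

Two questions remain open. The constant-factor guarantee uses exponentially many experts, and we do not know whether the factor $\log^{3/2}T$ can be removed with polynomially many convex programs. Also, the lower bound is for the Euclidean ball. The upper bounds hold on every compact convex set, but a smaller set may allow smaller regret.

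## Appendix

**Proof of Lemma 1.**

(a) The map $\mathcal T(C)=(C^{-1}+H)^{-1}$ is monotone, and $\mathcal T(\gamma C)\preceq\gamma\mathcal T(C)$ for $\gamma\ge1$. Both claims follow by induction on $t$.

(b) Since $C_t\preceq(c+Q)I$, we have $F_{\mathcal I}(c,Q)\le(c+Q)\tau_{\mathcal I}$. Hence $\Gamma_{\mathcal I}(w)\le\sqrt{2\tau_{\mathcal I}}$. Apply Cauchy–Schwarz over the partition.

(c) Suppose $C^-_s\succeq c'I$ in some round $s$, with $c'>0$. Using $H_j\preceq\|H_j\|I$ in (3) gives, for $t\ge s$,

$$h_t\ge\frac{\|H_t\|}{1/c'+\sum_{j=s}^t\|H_j\|}.\tag{15}$$

Apply this on $[1,T]$ with $c=1/E$ and $q=0$. Since $E\ge\max\{1,\Gamma_{[1,T]}(w)\}$, relation (5) yields

$$E\ge\sum_t\frac{\|H_t\|}{E+\tau_t}\ge\frac{25}{26}\sum_t\frac{\|H_t\|}{E+\tau_{t-1}}\ge\frac{25}{26}\log\Big(1+\frac\tau E\Big).$$

Thus $\log(1+\tau)\le\log E+1.04E\le2E$.

For the second inequality, assume $w>0$. Fix an interval $\mathcal I$ and put $\mu=\lfloor\Gamma_{\mathcal I}(w)\rfloor+1$. Suppose $w^2\tau_{\mathcal I}>5\mu^3$. Each round has mass at most $1/25$, so greedy cutting produces $2\mu$ disjoint subintervals, each of mass greater than $2\mu^2/w^2$. Add variance $w^2/(2\mu^2)$ at the start of each, for a total of $w^2/\mu$. By (15), each subinterval contributes more than $1/2$ to $\sum h_t$. This contradicts (5). Therefore

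$$1+\Gamma_{\mathcal I}(w)\ge(w^2\tau_{\mathcal I}/5)^{1/3}.$$

If $\tau\le10L$, then $(Lw)^2\tau\le10L^3\le10E^3$. Otherwise, partition $[1,T]$ into $L$ intervals of mass at least $\tau/(2L)$. Summing the last display gives $E\ge L(w^2\tau/(10L))^{1/3}$, as required.

Now let $\tau\ge80L$. The second inequality gives $E\ge2L$ when $V\ge1$, and the first gives $E\ge2=2L$ when $V<1$. In both cases $\Gamma(V)\ge L$.

(d) Put $\mu=1+3\Gamma(0)$ and $c=1/\mu$. Let $C_t^0$ be the solution of (3) on $[1,T]$ with $q=0$. Then $I\preceq(\mu+\tau)C_t^0$. Induction as in (a) shows that, for any $q$,

$$C_t\preceq\Big(1+(\mu+\tau)\sum_{s\le t}q_s\Big)C_t^0 .$$

If $\sum q_s\le1/(\mu T^2)$, the factor is at most $3$. Hence

$$F_{[1,T]}\big(1/\mu,\,1/(\mu T^2)\big)\le3F_{[1,T]}(1/\mu,0)\le3\Gamma(0)\le\mu,$$

and (5) finishes the proof. ∎

**Proof of Corollary 1.** Put $X_t=H_t^{1/2}C_t^-H_t^{1/2}$. Then $H_t^{1/2}C_tH_t^{1/2}=X_t(I+X_t)^{-1}$, so

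$$h_t^2\le\operatorname{Tr}\big(X_t^2(I+X_t)^{-1}\big)=\operatorname{Tr}\big(H_t(C_t^--C_t)\big)\le\beta_t\operatorname{Tr}\big(W_t(C_t^--C_t)\big).$$

Let $\beta_{\mathcal I}=\sum_{t\in\mathcal I}\beta_t$, and let $B_{\mathcal I}$ be the nuclear-norm variation of $W_t$ within $\mathcal I$. Summation by parts and $0\preceq C_t\preceq(c+Q)I$ give

$$\sum_{t\in\mathcal I}\operatorname{Tr}\big(W_t(C_t^--C_t)\big)\le(c+Q)\kappa+\sum_{t=t_0+1}^{t_1}\operatorname{Tr}\big((W_t-W_{t-1})C_{t-1}\big)\le(c+Q)(\kappa+B_{\mathcal I}).$$

By Cauchy–Schwarz,

$$F_{\mathcal I}(c,Q)^2\le(c+Q)\,\beta_{\mathcal I}\,(\kappa+B_{\mathcal I}).\tag{16}$$

If $V>1$, then (16) gives $\Gamma_{\mathcal I}(1)^3\le2\beta_{\mathcal I}(\kappa+B_{\mathcal I})$. Hölder's inequality over the partition yields $\Gamma(V)^3\le2L\beta(L\kappa+B)$. The claim follows from $L\le2V$.

If $V\le1$, we work on $\mathcal I=[1,T]$ and separate the effect of the initial variance. Let $X_t'$ and $h_t'$ be obtained with the same $q$ but with $c=0$. Then $X_t\succeq X_t'$, so the ordered eigenvalues of $X_t$ dominate those of $X_t'$. Since $x/(1+x)$ increases no faster than $\log(1+x)$,

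$$h_t-h_t'\le\log|I+X_t|-\log|I+X_t'| .$$

In model (4), $I+X_t$ is the covariance of $o_t$ given the earlier observations. Therefore $\sum_t\log|I+X_t|$ is the log-determinant of the joint covariance of the observations. That covariance is $I+\Omega_q+c\,\Omega$, where $\Omega_q\succeq0$ comes from the increments and $\Omega$ has blocks $H_s^{1/2}H_t^{1/2}$. Hence

$$\sum_t(h_t-h_t')\le\log\frac{|I+\Omega_q+c\,\Omega|}{|I+\Omega_q|}\le\log|I+c\,\Omega|=\log\Big|I+c\sum_tH_t\Big| .$$

If $\mu=\Gamma(V)<1$, there is nothing to prove. Otherwise, combine the last inequality with (16) at $c=0$ to obtain

$$\mu\le\log\Big|I+\sum_tH_t\Big|+V\sqrt{\beta(\kappa+B)/\mu}.$$

One of the two terms is at least $\mu/2$. So either $\mu\le2\log|I+\sum_tH_t|$ or $\mu^3\le4V^2\beta(\kappa+B)$. Since $L=1$, the claim follows. ∎
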